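# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR M ROBUSTIFIED MARGINAL INTEGRATION, WITH A CORRECTED DEPENDENCE CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract*: Tamine, Härdle and Yang stated an asymptotic normality theorem for a marginal integration estimator built from kernel M estimates. We give a short, self-contained proof of a corrected form of it. We keep their smoothness, bandwidth and $\beta$-mixing assumptions, localize the root of the estimating equation, and treat the boundary by trimming or by edge kernels. The mean value theorem and one variance bound then linearize the estimator. Normality follows by telescoping a product, provided that a serial dependence term tends to zero. This term is zero under the martingale property that the original proof uses without justification. A one-dependent counterexample shows that the proviso cannot be deleted. If the regressor of interest has no ties, the proviso holds automatically at almost every point.

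*Short Running Title.* Normality of Robust Marginal Integration

*Key words and phrases*: additive model, $\beta$-mixing, central limit theorem, influence function, M estimator, marginal integration.

## 1. Introduction

Additive models allow a regression on $d\ge2$ variables to be estimated at a univariate rate. With the intercept set to zero, they take the form

$$m(\mathbf x)=E(Y\mid \mathbf X=\mathbf x)=\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad E\,m_\alpha(X_\alpha)=0. \tag{1}$$

Marginal integration, due to Tjøstheim and Auestad (1994) and Linton and Nielsen (1995), recovers $m_\alpha$ by averaging a pilot estimate of $m$ over the other coordinates. To limit the effect of outliers, Tamine, Härdle and Yang (2002), henceforth THY, take a kernel M estimate as the pilot. Their main result, Theorem 4, asserts asymptotic normality at rate $\sqrt{nh}$ for $\beta$-mixing data, with the same variance as for independent data.

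The proofs of such results that we know all control the pilot uniformly. THY differentiate an implicitly defined functional twice and bound it in a Sobolev norm. They draw on estimates of Tamine (2002), uniform rates of Aït-Sahalia (1995), and a martingale central limit theorem. Kong, Linton and Xia (2010) establish a uniform almost sure Bahadur representation, using a coupling with independent variables. Boente and Martínez (2017) work with independent data and a uniformly consistent root. The last two papers concern local polynomial estimators under other hypotheses, and we do not reprove their results.

Our first aim is a proof that needs none of these tools. The linearization error is quadratic and is integrated, so a pointwise second moment bound disposes of it. The limit law of the linear term comes from two telescoping sums. No uniform convergence, functional derivative, blocking, coupling or limit theorem for dependent variables is used.

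The individual devices are known. Bounding a remainder by an integrated squared error is customary for density functionals (see Kandasamy et al. 2015). Our telescoping argument is a form of the dependent Lindeberg method of Rio (1995) and Coulon-Prieur and Doukhan (2000), and is closest to Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). We measure dependence by the projective quantity of Dedecker and Rio (2000); see Dedecker and Merlevède (2002) for triangular arrays and kernel estimators.

Our second aim is to correct the statement, which cannot be proved as printed. Section A.9 of THY treats the centered summands as martingale differences. Mixing does not imply this, and their variance formula can fail even for one-dependent data. We replace the martingale property by a weaker condition, and so cover every case in which that step is valid. The choice of root and the treatment of the boundary, which THY leave open, also have to be specified.

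Section 2 defines the estimator and states the theorem. Section 3 verifies the dependence condition in several settings and treats integration over the whole support. Section 4 gives the counterexample. Assumptions (A1) to (A5) and all proofs are in the Appendix, where A.1 to A.5 form the complete proof of the main theorem.

## 2. Robust marginal integration

### 2.1 Model and score function

Fix $\alpha$ and a point $a=x_\alpha$. Write $\mathbf x=(a,z)$, where $z$ collects the other coordinates, and split the observations accordingly as $W_j=(\mathbf X_j,Y_j)=(U_j,Z_j,Y_j)$. Let $f$ be the density of $W_j$ and $p$ that of $Z_j$. The variable $z$ is integrated over a compact set $Q$, and the target is

$$\tau=\int_Q m(a,z)p(z)\,dz .$$

By (1), $\tau$ equals $P(Z\in Q)\,m_\alpha(a)$ plus a constant free of $a$. When $Q$ is the support of $Z$, it equals $m_\alpha(a)$.

The following hypotheses of THY hold throughout. The law of $Y$ given $\mathbf X=\mathbf x$ is symmetric about $m(\mathbf x)$. The score $\Psi$ is odd, bounded and twice continuously differentiable, and $E[\Psi'\{Y-m(\mathbf x)\}\mid\mathbf X=\mathbf x]>0$. Put

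$$g_z(\theta)=\int\Psi(y-\theta)f(a,z,y)\,dy,\qquad D(z)=-g_z'\{m(a,z)\}.$$

For $z\in Q$, these hypotheses and (A3) give

$$g_z\{m(a,z)\}=0,\qquad D(z)>0. \tag{2}$$

### 2.2 The estimator

Let $K_h=h^{-1}K(\cdot/h)$, with products taken over the coordinates of a vector argument. Let $\hat f$ and $\hat p$ be the corresponding kernel density estimators, and define $\hat g_z$ by putting $\hat f$ for $f$ in $g_z$. After its denominator is cleared, the estimating equation of THY reads $\hat g_z(\theta)=0$.

This equation may have no root or many. If $\Psi$ has compact support, as in the simulations of THY, every large $\theta$ is a root. We therefore fix compact intervals $\Theta_z$, $z\in Q$, with endpoints continuous in $z$, such that $m(a,z)$ is interior to $\Theta_z$ and is the only zero of $g_z$ in $\Theta_z$. By (2) and uniform continuity, intervals of small fixed length centered at $m(a,z)$ always qualify. If the population root is unique, as it is for monotone $\Psi$, any large fixed interval qualifies.

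Let $\hat m(a,z)\in\Theta_z$ be any measurable choice that is a zero of $\hat g_z$ whenever $\Theta_z$ contains one. Every uniformly consistent root agrees with such a choice with probability tending to one. The estimator and its normalized error are

$$\hat m^M_\alpha(a)=\int_Q\hat m(a,z)\hat p(z)\,dz,\qquad T_n=\sqrt{nh}\,\{\hat m^M_\alpha(a)-\tau\}.$$

### 2.3 Asymptotic distribution

The first step is deterministic and does not require $\hat f$ to be close to $f$.

**Lemma 1** *Assume (A2) to (A4) and $h\le1$. Let $e(z)=\int|\hat f-f|(a,z,y)\,dy$. There is a constant $C$, free of $n$ and of the sample, such that for all $z\in Q$,*

$$|\hat m(a,z)-m(a,z)|\le Ce(z),\qquad \left|\hat m(a,z)-m(a,z)-\frac{\hat g_z\{m(a,z)\}}{D(z)}\right|\le Ce(z)^2 .$$

To integrate the linear term, set

$$\phi(z,y)=1_Q(z)\frac{p(z)}{D(z)}\Psi\{y-m(a,z)\},\qquad \phi_h=\phi*K_h,\qquad \zeta_j=\sqrt h\,K_h(a-U_j)\,\phi_h(Z_j,Y_j).$$

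Then $h^{-1/2}\zeta_j$ is the smoothed influence function $\Psi^M(\mathbf X_j,Y_j;h)$ of THY. Since $\phi$ is bounded, this function is bounded by $C/h$, which is their Theorem 3.

**Corollary 1** *Under (A1) to (A5),*

$$E\Big|T_n-n^{-1/2}\sum_{j=1}^n\zeta_j\Big|\le C\left\{h^{1/2}+(nh^{2r+1})^{1/2}+(nh^{4d+3})^{-1/2}\right\}\longrightarrow0 .$$

Let $\mathcal F_k=\sigma(W_j:j\le k)$. The effect of serial dependence on the linear term is controlled by

$$\Delta_n=\sum_{k\ge1}E\big|\zeta_0\,\{E(\zeta_k\mid\mathcal F_0)-E\zeta_k\}\big| .$$

**Lemma 2** *Assume (A1). Suppose that $|\zeta_0|\le M_n$ with $M_n^3/\sqrt n\to0$, that $\sqrt n\,E\zeta_0\to0$, and that $E\zeta_0^2\to V$. Then for every real $t$,*

$$\Big|E\exp\Big(itn^{-1/2}\sum_{j=1}^n\zeta_j\Big)-e^{-t^2V/2}\Big|\le t^2\Delta_n+o(1).$$

Together these give the corrected form of Theorem 4 of THY, with their variance formula.

**Theorem 1** *Assume (A1) to (A5), and let*

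$$V^M=\int_Q\int\left[\frac{\Psi\{y-m(a,z)\}}{D(z)}\,p(z)\right]^2f(a,z,y)\,dy\,dz\cdot\int K^2(s)\,ds .$$

*Then $|Ee^{itT_n}-e^{-t^2V^M/2}|\le t^2\Delta_n+o(1)$ for every real $t$. In particular, if $\Delta_n\to0$,*

$$\sqrt{nh}\,\{\hat m^M_\alpha(a)-\tau\}\xrightarrow{\mathcal L}N(0,V^M). \tag{3}$$

## 3. Scope of the theorem

### 3.1 The dependence condition

The martingale assertion of THY is exactly that $E(\zeta_k\mid\mathcal F_{k-1})=E\zeta_k$. Whenever it holds, and in particular for independent data, $\Delta_n=0$. The condition $\Delta_n\to0$ also holds in the following settings.

**Theorem 2** *Assume (A1) to (A5). Then $\Delta_n\to0$, and hence (3) holds,*

*(a) if $E[\Psi\{Y_k-m(\mathbf X_k)\}\mid\mathbf X_k,\mathcal F_{k-1}]=0$;*

*(b) if (A1) holds with $\delta=2$ and the pairs $(U_0,U_k)$, $k\ge1$, have uniformly bounded densities;*

*(c) for all $a$ outside a Lebesgue null set, among the points at which the assumptions hold, if $P(U_0=U_k)=0$ for every $k\ge1$.*

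Parts (a) and (c) allow the whole range $\delta>1$ of THY. Part (c) adds to their dependence assumption only the absence of ties.

### 3.2 Integration over the whole support

THY integrate over all $z$ and use the interior bias expansion everywhere. A density that is continuous on the whole space vanishes at the edge of its support, so (A2) and (A3) cannot both hold literally when $Q$ is the support of $Z$. One remedy is to take a smaller $Q$, as Theorem 1 allows. The other is to let $f$ jump at the edge and use boundary kernels (Gasser and Müller 1979).

For the second remedy, suppose that $\mathbf X$ is supported on a box $I\times Q$, with $a$ interior to $I$. Require the smoothness in (A2) only on $I\times Q\times\mathbb R$. When a coordinate of $z$ is within $h$ of an endpoint, replace $K$ in that coordinate by a fixed bounded one-sided kernel of order $r$, whose window has length $h$ and points into the box.

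**Corollary 2** *In this setting, with $\phi_h$ formed from the modified kernel, Corollary 1 and Theorems 1 and 2 remain valid. In particular, if $\Delta_n\to0$,*

$$\sqrt{nh}\,\{\hat m^M_\alpha(x_\alpha)-m_\alpha(x_\alpha)\}\xrightarrow{\mathcal L}N(0,V^M).$$

## 4. A counterexample

Let $W'_j$, $j\in\mathbb Z$, be independent vectors in $\mathbb R^{d+1}$ with independent coordinates. Give each coordinate the same even $C^\infty$ density, positive exactly on $(-1,1)$. Take $\Psi=\arctan$ and $Q=[-1/2,1/2]^{d-1}$. Let $c_j$ be independent fair Bernoulli variables, independent of the $W'_j$. Let $S$ be either the identity or the reflection $(u,z,y)\mapsto(-u,z,y)$, and observe

$$W_j=\begin{cases}W'_j&\text{if }c_j=0,\\ SW'_{j-1}&\text{if }c_j=1.\end{cases}$$

This sequence is stationary, $W_j$ has the law of $W'_j$, and $\beta_k=0$ for $k\ge2$. Here $m=0$. For $|a|<1$, the hypotheses of Section 2.1 and (A1) to (A3) hold, and $V^M>0$.

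**Theorem 3** *Assume (A4) and (A5). If $S$ is the identity, then $T_n\xrightarrow{\mathcal L}N(0,\tfrac32V^M)$ at every $a\in(-1,1)$. If $S$ is the reflection, there are almost surely no ties among the $U_j$, and the same limit holds at $a=0$.*

Thus (3) does not follow from (A1) to (A5) alone. In Theorem 2(c), neither the condition on ties nor the exceptional set can be removed. The same construction, with regressors uniform on $[-1,1]^d$, works in the setting of Section 3.2.

## Appendix

### A.1 Preliminaries

The assumptions are numbered as in THY.

- (A1) The sequence $(W_j)_{j\in\mathbb Z}$ is strictly stationary and $\beta$-mixing, with $k^\delta\beta_k\to0$ for some $\delta>1$.
- (A2) The density $f$ has compact support and is $r$ times continuously differentiable.
- (A3) The density of $\mathbf X$ is bounded away from zero on $\{a\}\times Q$.
- (A4) The kernel $K$ is even, bounded, supported in $[-1,1]$, and of order $r$: $\int K=1$ and $\int s^lK(s)\,ds=0$ for $1\le l<r$.
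- (A5) $h\to0$, $nh^{4d+3}\to\infty$ and $nh^{2r+1}\to0$.

THY use boundedness and compact support of $K$ without listing them (see their Sections 2.2 and A.4).

We take $h\le1$, so that $f$ and $\hat f$ vanish for $y$ outside a fixed compact interval $J$. Constants $C$ may depend on $a$, but not on $n$, $z$, the lag or the sample.

Let $b_k\in[0,1]$ be the total variation distance between the conditional law of $W_k$ given $\mathcal F_0$ and its unconditional law. Random coefficients of this kind are used by Viennet (1997). The definition of $\beta$-mixing gives $Eb_k\le\beta_k$. For any bounded, possibly complex, function $q$,

$$|E\{q(W_k)\mid\mathcal F_0\}-Eq(W_k)|\le2\|q\|_\infty b_k. \tag{A.1}$$

For real $q$ the covariance at lag $k$ is therefore at most $2\|q\|_\infty^2\beta_k$ in absolute value. Since $\sum\beta_k<\infty$,

$$\operatorname{Var}\Big\{\frac1n\sum_{j=1}^nq(W_j)\Big\}\le\frac{C\|q\|_\infty^2}{n}. \tag{A.2}$$

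Finally, Taylor's formula with (A2) and (A4) gives, for $z\in Q$ and all $y$,

$$|E\hat f-f|(a,z,y)+|E\hat p-p|(z)\le Ch^r. \tag{A.3}$$

### A.2 Proof of Lemma 1

Suppress $a$ and $z$. Since $\Psi$, $\Psi'$ and $\Psi''$ are bounded on compact sets, on $\Theta$ we have

$$|\hat g-g|+|\hat g'-g'|\le Ce,\qquad |g''|\le C .$$

The ratio $g(\theta)/(m-\theta)=-\int_0^1g'\{m+s(\theta-m)\}\,ds$ is continuous on the compact set $\{(z,\theta):z\in Q,\ \theta\in\Theta_z\}$. It never vanishes, and it equals $D>0$ at $\theta=m$. Hence it is at least some constant $\kappa>0$. In particular $D\ge\kappa$.

Suppose that $\hat g(\hat m)=0$. Then

$$\kappa|\hat m-m|\le|g(\hat m)|=|g(\hat m)-\hat g(\hat m)|\le Ce .$$

The mean value theorem gives $\hat g(m)=-\hat g'(\theta^*)(\hat m-m)$ for some $\theta^*$ between $m$ and $\hat m$. Moreover $|\hat g'(\theta^*)+D|\le Ce+C|\hat m-m|\le Ce$. Thus $|\hat g(m)-D(\hat m-m)|\le Ce^2$, as required.

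Otherwise $\hat g$ has no zero in $\Theta$, and so has constant sign there. The values of $g$ at the two endpoints have opposite signs and are bounded away from zero uniformly in $z$. Hence $e\ge1/C$. Both claims now follow from $|\hat m-m|\le C$ and $|\hat g(m)|\le Ce$. ∎

### A.3 Proof of Corollary 1

Insert Lemma 1 into the identity

$$\hat m\hat p-mp=(\hat m-m)p+m(\hat p-p)+(\hat m-m)(\hat p-p)$$

and integrate over $Q$. This gives

$$\hat m_\alpha^M(a)-\tau=\iint\phi(z,y)\hat f(a,z,y)\,dy\,dz+\int_Qm(\hat p-p)\,dz+R,\qquad |R|\le C\int_Q\{e^2+(\hat p-p)^2\}\,dz .$$

The first term equals $(n\sqrt h)^{-1}\sum_j\zeta_j$.

The second term has mean $O(h^r)$ by (A.3). Up to a constant, it is the average of the uniformly bounded variables $\int_Qm(a,z)K_h(z-Z_j)\,dz$. Its variance is therefore $O(1/n)$ by (A.2).

For the third term, $e^2\le|J|\int_J(\hat f-f)^2dy$. The summands of $\hat f$ and $\hat p$ are bounded by $Ch^{-d-1}$, so (A.2), (A.3) and Fubini's theorem give

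$$E|R|\le C(h^{2r}+n^{-1}h^{-2d-2}).$$

Multiplying the three terms by $\sqrt{nh}$ proves the claim. ∎

### A.4 Proof of Lemma 2

Put

$$\eta_j=e^{it\zeta_j/\sqrt n}-1,\qquad \bar\eta_j=\eta_j-E\eta_j,\qquad \lambda=1+E\eta_0,\qquad \Pi_j=\prod_{l=1}^j(1+\eta_l).$$

Then $|\Pi_j|=1$, $|\lambda|\le1$, and $\Pi_{j-1}=1+\sum_{l=1}^{j-1}\Pi_{l-1}\eta_l$. Consequently

$$E\Pi_j-\lambda E\Pi_{j-1}=E(\Pi_{j-1}\bar\eta_j)=\sum_{l=1}^{j-1}E\{\Pi_{l-1}\eta_l\,E(\bar\eta_j\mid\mathcal F_l)\}.$$

Multiply by $\lambda^{n-j}$ and sum over $j=1,\dots,n$. By stationarity,

$$|E\Pi_n-\lambda^n|\le n\sum_{k\ge1}E|\eta_0\,E(\bar\eta_k\mid\mathcal F_0)| .$$

Now $|\eta_0|\le|t\zeta_0|/\sqrt n$. Also $\eta_k$ differs from $it\zeta_k/\sqrt n$ by a function of $W_k$ bounded by $t^2M_n^2/(2n)$. Applying (A.1) to that function yields

$$|E\Pi_n-\lambda^n|\le t^2\Delta_n+\frac{|t|^3M_n^3}{\sqrt n}\sum_{k\ge1}\beta_k=t^2\Delta_n+o(1).$$

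Finally,

$$\lambda=1+\frac{itE\zeta_0}{\sqrt n}-\frac{t^2E\zeta_0^2}{2n}+O\Big(\frac{M_n^3}{n^{3/2}}\Big)=1-\frac{t^2V+o(1)}{2n},$$

so $\lambda^n\to e^{-t^2V/2}$. ∎

### A.5 Proof of Theorem 1

We check the three hypotheses of Lemma 2. The functions $\phi_h$ are uniformly bounded, so we may take $M_n=Ch^{-1/2}$. Then $M_n^3/\sqrt n=C(nh^3)^{-1/2}\to0$.

By (2), $\int\phi(z,y)f(a,z,y)\,dy=0$. Hence (A.3) gives

$$\sqrt n\,E\zeta_0=\sqrt{nh}\int_Q\int_J\phi(z,y)\,(E\hat f-f)(a,z,y)\,dy\,dz=O\{(nh^{2r+1})^{1/2}\}\to0 .$$

Since $\phi_h\to\phi$ at every Lebesgue point of $\phi$, dominated convergence gives

$$E\zeta_0^2=\iiint K^2(s)\,\phi_h^2(z,y)\,f(a-hs,z,y)\,ds\,dz\,dy\to V^M .$$

By Corollary 1, the characteristic functions of $T_n$ and $n^{-1/2}\sum_j\zeta_j$ differ by $o(1)$ at each $t$. Lemma 2 now gives the stated inequality, and Lévy's continuity theorem gives (3). ∎

### A.6 Proof of Theorem 2

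Let $A_k=\{|U_k-a|\le h\}$. Then $P(A_k)\le Ch$ and $|\zeta_k|\le Ch^{-1/2}1_{A_k}$.

(a) By (A2) and (A3), $m=\int yf\,dy/\int f\,dy$ has a bounded gradient near $\{a\}\times Q$. In the integral defining $\zeta_k$, the point $(a,z,y)$ is within $h$ of $W_k$ in each coordinate. Replacing $\Psi\{y-m(a,z)\}$ there by $\Psi\{Y_k-m(\mathbf X_k)\}$ thus gives, for small $h$,

$$\zeta_k=w_n(\mathbf X_k)\Psi\{Y_k-m(\mathbf X_k)\}+q_n(W_k),\qquad\|q_n\|_\infty\le C\sqrt h ,$$

for some bounded function $w_n$. The first term has conditional mean zero given $\mathcal F_0$. By (A.1) and dominated convergence,

$$\Delta_n\le C\sum_kE(1_{A_0}b_k)\le C\sum_k\min(\beta_k,h)\to0 .$$

For the other two parts, combine (A.1) with the bound on $|\zeta_k|$ to get

$$\Delta_n\le\frac Ch\sum_{k\ge1}E\big[1_{A_0}\min\{b_k,\ P(A_k\mid\mathcal F_0)+h\}\big]. \tag{A.4}$$

(b) The $k$th expectation is at most $C\min(\beta_k,h^2)$. Following Masry (1986), split the sum at $N=\lceil\epsilon/h\rceil$, where $\epsilon>0$. Since $k^2\beta_k\to0$,

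$$\Delta_n\le CNh+C\epsilon^{-1}N\sum_{k>N}\beta_k= C\epsilon+o(1).$$

Let $\epsilon\to0$.

(c) Define the variables

$$G_\epsilon=\sum_{k\ge1}\min\{b_k,\ P(|U_k-U_0|\le2\epsilon\mid\mathcal F_0)+\epsilon\},$$

which do not depend on $a$. As there are no ties, dominated convergence gives

$$EG_\epsilon\le\sum_k\min\{\beta_k,\ P(|U_k-U_0|\le2\epsilon)+\epsilon\}\to0\qquad(\epsilon\to0).$$

The finite measure $B\mapsto E(1_{\{U_0\in B\}}G_\epsilon)$ has a Lebesgue density $\gamma_\epsilon$. For $h\le\epsilon$, (A.4) gives $\Delta_n\le Ch^{-1}\int_{a-h}^{a+h}\gamma_\epsilon$. By Lebesgue's differentiation theorem, for $a$ outside a null set,

$$\limsup_n\Delta_n\le2C\inf_{l\in\mathbb N}\gamma_{1/l}(a).$$

The infimum is nonnegative and has integral at most $\inf_lEG_{1/l}=0$. It therefore vanishes almost everywhere. ∎

### A.7 Proof of Corollary 2

Let $L_h(z,v)$ be the kernel that replaces $K_h(z-v)$. It is bounded by $Ch^{1-d}$ and vanishes when $|z-v|_\infty>h$. For small $h$ and $z\in Q$, the kernel $L_h(z,\cdot)$ has order $r$ and is supported in $Q$. Taylor's formula inside the box thus gives (A.3).

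The function $\phi_h$ becomes

$$\phi_h(v,y')=\iint\phi(z,y)L_h(z,v)K_h(y-y')\,dy\,dz .$$

It is uniformly bounded, and it equals $\phi*K_h$ when $v$ is more than $2h$ from the edge of $Q$. So it still converges to $\phi$ almost everywhere. Because $a$ is interior to $I$, we still have $f(a-hs,z,y)\to f(a,z,y)$. Also $m$ has a bounded gradient near $\{a\}\times Q$ within the box.

Sections A.2 to A.6 use nothing else about the kernel in $z$ or the smoothness of $f$. Finally, $\tau=m_\alpha(a)$ by (1). ∎

### A.8 Proof of Theorem 3

Write $\zeta_j=\zeta(W_j)$. In both cases $\zeta\circ S=\zeta$; for the reflection this holds because $a=0$ and $K$ is even. Hence

$$n^{-1/2}\sum_{j=1}^n\zeta_j=n^{-1/2}\sum_{j=1}^nN_j\,\zeta(W'_j)+O\{(nh)^{-1/2}\},\qquad N_j=1-c_j+c_{j+1}.$$

The $N_j$ are one-dependent and take the values $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. So $n^{-1}\sum_jN_j^2\to\frac32$ almost surely.

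Given the $c_j$, the terms $n^{-1/2}N_j\zeta(W_j')$ are independent and bounded by $C(nh)^{-1/2}\to0$. By A.5, their sum has conditional mean tending to $0$ and conditional variance tending to $\frac32V^M$. Lindeberg's theorem gives the limit $N(0,\frac32V^M)$ conditionally, and hence unconditionally. Corollary 1 transfers this limit to $T_n$.

Under the reflection, a tie requires either $U'_j=\pm U'_l$ for some $j\ne l$, or $U'_j=0$ for some $j$. These events have probability zero. ∎
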